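# Provably efficient apprenticeship learning from discriminators alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study apprenticeship learning in large Markov decision processes (MDPs) whose dynamics can be observed only by running policies from the initial distribution. Convex programs over occupancy measures have global guarantees, but need a model or a simulator. Adversarial methods such as GAIL need only episodes and a discriminator, but their analyses add assumptions on value functions or dynamics. We show that the discriminator is enough.

Our first result is an on-policy stochastic gradient method that competes, in an arbitrary MDP, with every occupancy measure in the convex hull of given features. Its error is controlled by the excess logistic loss of its discriminators, and it is computationally efficient whenever they can be trained efficiently. It also gives imitation from expert states alone, without Bellman completeness. Our second result is that realizable discriminators between policies suffice for sample-efficient online reinforcement learning under coverability. The previous general guarantee also required a realizable optimal value function. Finally, we show that without discriminators these problems need exponentially many episodes.

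## 1 Introduction

In apprenticeship learning (AL), an agent sees demonstrations and must perform as well as the demonstrator under an unknown cost, usually a linear combination of known functions [2, 3]. When the expert's actions are recorded and its policy lies in a small known class, behavior cloning already has strong guarantees [4]. When actions are missing, or the learner cannot represent the expert, the learner must use the dynamics to find its own way of reaching the same outcomes.

The convex formulation of Syed, Bowling and Schapire [5] does this by optimizing over occupancy measures. Kamoutsi, Banjac and Lygeros [1], building on [6], made it scalable by restricting the occupancy measure to a few features and penalizing violations of the Bellman flow constraints. Their gradients require columns of the transition matrix, so the model must be known. They contrast this with GAIL [7], which only runs policies and trains a discriminator, but has no guarantee on the quality of its output. Can one have the guarantee of the first approach with the resources of the second?

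Later work obtains guarantees by adding other resources. These include value features with a simulator [8], linear dynamics [9], value function classes [10, 11], and resets to expert states [12]. For state-only demonstrations, Sun et al. [13] need a discriminator class that is approximately closed under Bellman backups. A policy class alone is insufficient for reinforcement learning (RL), even with resets [14, 15].

The closest results in online RL model densities. Huang, Chen and Jiang [16] use density features in low-rank MDPs, and [17] uses weight functions under pushforward coverability, a condition on the transition kernel. Amortila et al. [18] need only the weaker coverability condition of [19]. They assume that both the density ratios between policies and the optimal value function are realizable. Their sample complexity is of order $\varepsilon^{-4}$, improving to $\varepsilon^{-2}$ if ratios against mixtures of policies are also realizable.

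We prove three results. None of our algorithms uses a model, resets or value functions.

- **An efficient reduction to logistic regression (Theorem 1).** With $d$ occupancy features and effective horizon $H$, after $T$ rounds the excess loss is $O\big(H\sqrt{\kappa(T^{-1}\log d+\xi)}\big)$. Here $\xi$ is the average excess logistic loss of the discriminators, and $\kappa\le d$ depends only on the features. There is no assumption on the dynamics.
- **Online RL from density ratios alone (Theorem 2).** Under coverability and pairwise ratio realizability, one can compete with any finite policy class using $\tilde O(\varepsilon^{-3})$ episodes. This removes the value function assumption of [18] and improves the exponent of $\varepsilon$ under the pairwise assumption. This result is statistical: its algorithm is not computationally efficient.
- **Necessity of an extra assumption (Theorem 3).** If the discriminator assumption is simply dropped, both problems need exponentially many episodes.

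Both algorithms rest on one observation. A wrong guess of a policy's occupancy measure violates a one-sided flow inequality that every true occupancy measure satisfies. That inequality involves only transitions the policy itself generates, and a discriminator identifies it.

Several ingredients are borrowed. Testing flow equations against functions is standard in off-policy evaluation [20], where a guarantee from ratio realizability alone is, to our knowledge, due to [21]. Our tests are Scheffé sets [22]. Clipped occupancies and ratios appear in [16, 18], and rejection by a discriminator in [23]. The update combines exponential weights [24] with implicit exploration [25]. The lower bound adapts the rich-observation combination lock [14, 26].

**Notation.** Vectors are identified with functions on their index sets. Products, quotients, inequalities, $u\wedge v=\min\{u,v\}$ and $[u]_+=\max\{u,0\}$ are elementwise. A function of the state is also regarded as a function of the state-action pair. The probability simplex in $\mathbb R^d$ is $\Delta_d$.

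## 2 Preliminaries

Let $(\mathcal X,\mathcal A,P,\gamma,\nu_0)$ be a finite MDP, and put $H=1/(1-\gamma)$. No bound below depends on $|\mathcal X|$. We normalize occupancy measures to have mass one:
$$\mu^\pi(x,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbf P^\pi_{\nu_0}[x_t=x,\ a_t=a].$$
Let $B^T$ be the operator that sums over actions, and write $p^\pi=B^T\mu^\pi$. The Bellman flow equation is
$$p^\pi=(1-\gamma)\nu_0+\gamma P^T\mu^\pi. \tag{1}$$

A distribution $\mu$ on $\mathcal X\times\mathcal A$ with state marginal $q$ defines the policy $\pi_\mu(a|x)=\mu(x,a)/q(x)$, taken to be uniform where $q(x)=0$. Its constraint violation is
$$V(\mu)=\|(B-\gamma P)^T\mu-(1-\gamma)\nu_0\|_1 .$$
We have $\|\mu^{\pi_\mu}-\mu\|_1=\|p^{\pi_\mu}-q\|_1\le HV(\mu)$, where the inequality is [1, Lemma 2].

The learner knows neither $P$ nor $\nu_0$. In an *episode* it runs a policy $\pi$ from $x_0\sim\nu_0$ and stops after each transition with probability $1-\gamma$. The expected length is $H$, and the last transition $(x,a,x')$ satisfies $(x,a)\sim\mu^\pi$ and $x'\sim P(\cdot|x,a)$.

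A *discriminator* between distributions $p$ and $q$ is a function $D$ with values in $[0,1]$. The logistic loss $-\langle p,\log D\rangle-\langle q,\log(1-D)\rangle$ is minimized by $D^\star=p/(p+q)$. We write $\xi(D;p,q)$ for the loss of $D$ minus the loss of $D^\star$.

## 3 Apprenticeship Learning Framework

### 3.1 Problem statement

Let $\Psi=[\psi_1|\cdots|\psi_{n_c}]$ be a matrix of cost features with $\|\psi_i\|_\infty\le1$. We minimize
$$F(\mu^\pi)=f(\Psi^T\mu^\pi),$$
where $f:\mathbb R^{n_c}\to\mathbb R$ is known, convex and 1-Lipschitz for $\|\cdot\|_\infty$. Thus $F$ is 1-Lipschitz for $\|\cdot\|_1$.

The AL objective of [1] is, up to normalization, $f(y)=\|y-\Psi^T\mu^{\pi_E}\|_1/n_c$, where $\pi_E$ is the expert. Replacing $\Psi^T\mu^{\pi_E}$ by its average over $m_E$ demonstrations adds at most $2/\sqrt{m_E}$ to the expected excess loss. Ordinary RL is the case $n_c=1$, $f(y)=y$.

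**Assumption 1 (Occupancy features).** The columns of $\Phi=[\phi_1|\cdots|\phi_d]$, with $d\ge2$, are distributions on $\mathcal X\times\mathcal A$. The learner can sample from them, and can evaluate them up to a common positive factor depending only on $x$. It can compute subgradients of $\theta\mapsto F(\Phi\theta)$.

For the last requirement it suffices to know $\Psi^T\Phi$, as in [1]. We take $\theta\in\Delta_d$, whereas [1] uses a Euclidean ball, and we write $\pi_\theta=\pi_{\Phi\theta}$. Define
$$\bar\phi=\max_j\phi_j,\qquad \kappa=\|\bar\phi\|_1\in[1,d].$$

### 3.2 The convex optimization view

We would like to minimize the convex function $F(\Phi\theta)+HV(\Phi\theta)$. The obstacle is that $V$ involves transitions from states that the learner may not know how to reach. We therefore replace it by linear lower bounds. For $g,\alpha:\mathcal X\to[0,1]$, let
$$\Gamma_{g,\alpha}(\mu)=\big\langle g,\ (1-\gamma)\nu_0+\gamma P^T(\alpha\mu)-B^T\mu\big\rangle .$$

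**Lemma 1.** *Let $\mu$ be a distribution with state marginal $q$, and let $p=p^{\pi_\mu}$.*

1. *For all $g$ and $\alpha$, $\ \Gamma_{g,\alpha}(\mu)\le V(\mu)/2$.*
2. *If $g=\mathbf 1\{p>q\}$ and $\alpha q=p\wedge q$, then $\Gamma_{g,\alpha}(\mu)\ge\|p-q\|_1/(2H)$.*

So either $\pi_\mu$ behaves as $\mu$ predicts, or $\Gamma_{g,\alpha}$ separates $\mu$ from all occupancy measures. The measure $p\wedge q$ is obtained by running $\pi_\mu$ and keeping a state with probability $1\wedge(q/p)$. Both this probability and $g$ are functions of $D^\star$. The next lemma shows that an approximate discriminator will do.

**Lemma 2.** *Let $p,q$ be distributions, $\tau=\|p-q\|_1/2$ and $\xi=\xi(D;p,q)$. Put*
$$g=\mathbf 1\{D>1/2\},\qquad \beta=1\wedge\frac{1-D}{D}. \tag{2}$$
*Then*
$$\langle g,p-q\rangle\ge\tau-2\sqrt{2\xi},\qquad \|p-(\beta p)\wedge q\|_1\le\tau+2\sqrt{2\xi},\qquad \sum_x\big[\sqrt{\beta p}-\sqrt q\,\big]_+^2\le2\xi .$$

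## 4 Algorithms and main results

### 4.1 A stochastic gradient method

**Algorithm 1.** Given $T$ and $\lambda>0$, let $\theta_1$ be uniform. For $t=1,\dots,T$:

1. Set $\mu_t=\Phi\theta_t$, $q_t=B^T\mu_t$ and $\pi_t=\pi_{\theta_t}$.
2. Obtain a discriminator $D_t$ between $p^{\pi_t}$ and $q_t$, by any method. Define $g_t$ and $\beta_t$ by (2).
3. Run a fresh episode of $\pi_t$, with last transition $(x,a,x')$. Draw a fresh pair $(\tilde x,\tilde a)\sim\mu_t$.
4. Let $s_j=\phi_j/(\mu_t+\lambda\phi_j)$, with $0/0=0$. Let $\partial\in[-1,1]^d$ be a subgradient of $F(\Phi\,\cdot)$ at $\theta_t$. Compute
$$\ell_{t,j}=\gamma\,\beta_t(x)\,g_t(x')\,s_j(x,a)+\big(1-g_t(\tilde x)\big)\,s_j(\tilde x,\tilde a)+\frac{1+\partial_j}{2H}.$$
5. Update $\theta_{t+1,j}\propto\theta_{t,j}\exp(-\lambda\ell_{t,j})$.

Return $\hat\pi=\pi_{\hat\theta}$, where $\hat\theta$ is drawn uniformly from $\theta_1,\dots,\theta_T$.

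Apart from the discriminator and the subgradient, a round takes $O(d|\mathcal A|H)$ expected operations and feature queries.

**Theorem 1.** *Let Assumption 1 hold, and suppose that $\frac1T\sum_t\mathbf E\,\xi(D_t;p^{\pi_t},q_t)\le\xi$. Put $\Xi=\xi+T^{-1}\log d$ and $\lambda=\sqrt{\Xi/\kappa}$. Then in every MDP and for every $\theta\in\Delta_d$,*
$$\mathbf E\,F(\mu^{\hat\pi})\le\mathbf E\Big[F(\Phi\hat\theta)+\|\mu^{\hat\pi}-\Phi\hat\theta\|_1\Big]\le F(\Phi\theta)+HV(\Phi\theta)+35H\sqrt{\kappa\,\Xi}.$$

In particular, the expected excess loss over $\pi_\theta$ is at most $2HV(\Phi\theta)+35H\sqrt{\kappa\Xi}$. The violation coefficient does not grow as the accuracy improves, whereas in [1] it contains $1/\varepsilon$. Only the comparator has to be represented by the features. Each discriminator has to be accurate only on the two distributions on which it is trained.

**Corollary 1.** *Write $\xi_\theta(D)=\xi(D;p^{\pi_\theta},B^T\Phi\theta)$. In each case below, the last term in Theorem 1 can be made at most $\varepsilon+35H\sqrt{\kappa\xi_0}$.*

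*(a) A known finite class $\mathcal D$ satisfies $\min_{D\in\mathcal D}\xi_\theta(D)\le\xi_0$ for all $\theta$. Then $O(\kappa H^2\varepsilon^{-2}\log d)$ rounds suffice, each using $O(\kappa H^2\varepsilon^{-2}\log(2|\mathcal D|))$ episodes.*

*(b) A known finite class $\mathcal D$ of functions of $(\theta,x)$ has a member with $\xi_\theta(D(\theta,\cdot))\le\xi_0$ for all $\theta$. Then $O(\kappa H^2\varepsilon^{-2}\log(d|\mathcal D|))$ episodes suffice in total.*

*(c) The features can be evaluated exactly, and $\nu_0$ and all $P(\cdot|x,a)$ are unknown mixtures of $r$ known distributions. Then we may take $\xi_0=0$, and the whole algorithm, including discriminator training, uses $\mathrm{poly}(d,r,|\mathcal A|,H,1/\varepsilon)$ expected operations and queries.*

Next suppose that the learner receives only independent states drawn from $p^{\pi_E}$. It sees neither expert actions nor expert transitions. We may take $\pi_E$ to be stationary, since every occupancy measure is generated by a stationary policy.

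**Corollary 2 (Imitation from states alone).** *Given policies $\pi^1,\dots,\pi^d$, run Algorithm 1 with $F=0$ and $\phi_j(x,a)=p^{\pi_E}(x)\pi^j(a|x)$. Under the discriminator hypothesis of Theorem 1, and with $\lambda=\sqrt{\Xi/|\mathcal A|}$,*
$$\mathbf E\|p^{\hat\pi}-p^{\pi_E}\|_1\le H\min_j\mathbf E_{x\sim p^{\pi_E}}\|\pi^j(\cdot|x)-\pi_E(\cdot|x)\|_1+35H\sqrt{|\mathcal A|\,\Xi}.$$

Here $q_t=p^{\pi_E}$ in every round, so $D_t$ is the state-only GAIL discriminator between learner and expert. No coverage or completeness condition is needed.

### 4.2 Learning without occupancy features

Algorithm 1 learns where to go by sampling the features. We now remove this access and keep only discriminators between policies.

**Assumption 2.** The learner knows a finite class $\Pi$ of stationary policies and a finite class $\mathcal D$ of functions $\mathcal X\times\mathcal A\to[0,1]$. For all $\pi,\pi'\in\Pi$, some $D\in\mathcal D$ equals $\mu^\pi/(\mu^\pi+\mu^{\pi'})$ wherever the denominator is positive. The learner also knows a coverability bound $C\ge\|\max_{\pi\in\Pi}\mu^\pi\|_1$.

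The learner is not told which discriminator belongs to which pair, and $\Pi$ need not contain an optimal policy.

Suppose that $\pi_0,\dots,\pi_{t-1}$ have each been run for $n$ episodes. For a function $y$ of a transition, let $\hat E_t[y]$ be its sum over the $tn$ last transitions, divided by $n$. Let $\hat\nu_0$ be the empirical distribution of $n_0$ separately drawn initial states. With $1/0=\infty$ and $1/\infty=0$, define
$$\mathcal U_t=\Big\{1\wedge\Big(\sum_{i<t}\frac{1-D_i}{D_i}\Big)^{-1}:\ D_0,\dots,D_{t-1}\in\mathcal D\Big\}.$$
For $g:\mathcal X\times\mathcal A\to\{0,1\}$, put $g_\pi(x)=\sum_a\pi(a|x)g(x,a)$. Writing $\psi=(\psi_1,\dots,\psi_{n_c})$, define
$$\begin{aligned}
\hat R(\pi,u,g)&=(1-\gamma)\langle\hat\nu_0,g_\pi\rangle+\hat E_t\big[u(x,a)\big(\gamma g_\pi(x')-g(x,a)\big)\big],\\
b(u)&=2\lambda\hat E_t[u^2]+3\sigma,\\
J(u)&=f\big(\hat E_t[u\psi]\big)+\hat E_t[u]-1-2b(u).
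\end{aligned}$$
Call $(\pi,u)\in\Pi\times\mathcal U_t$ *admissible* if
$$\hat E_t[u]\le1+b(u)\qquad\text{and}\qquad \hat R\big(\pi,u,\mathbf 1\{u'>u\}\big)\le b(u)\quad\text{for all }u'\in\mathcal U_t .$$

**Algorithm 2.** Choose any $\pi_0\in\Pi$. For $t=1,\dots,T$, run $\pi_{t-1}$ for $n$ episodes, and let $(\pi_t,u_t)$ be an admissible pair that minimizes $J(u)$. If no pair is admissible, choose one arbitrarily.

**Theorem 2.** *Let Assumption 2 hold and let $\varepsilon,\delta\in(0,1)$. With the parameters in (8), Algorithm 2 uses*
$$\tilde O\Big(\frac{C^2H^4\log|\mathcal D|}{\varepsilon^3}+\frac{CH^3\log(2|\Pi|n_c/\delta)}{\varepsilon^2}\Big)$$
*episodes, where $\tilde O$ hides logarithms of $CH/\varepsilon$. With probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^TF(\mu^{\pi_t})\le\min_{\pi\in\Pi}F(\mu^\pi)+\varepsilon .$$

The algorithm evaluates $\psi$ only at visited pairs, so the theorem covers RL with an unknown cost observed during episodes. Its proof does not use convexity of $f$. We do not claim that the exponent 3, or the powers of $H$ in either theorem, are optimal.

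### 4.3 The discriminators cannot be dropped

**Theorem 3.** *For every $k\ge5$ there is a family of two-action MDPs with $H=2k$, together with a known linear objective $F$, $d=2k+1$ known features and a class $\Pi$ of $2^k$ policies, with the following properties.*

1. *In each MDP, $\Pi$ has coverability at most 4 and contains an optimal policy $\pi_E$ with $\mu^{\pi_E}\in\Phi\Delta_d$.*
2. *Every algorithm using fewer than $2^{k-4}$ episodes has $\mathbf E F(\mu^{\hat\pi})\ge F(\mu^{\pi_E})+1/8$ in some MDP of the family, even if it knows $p^{\pi_E}$.*

## References

[1] A. Kamoutsi, G. Banjac, J. Lygeros. Stochastic convex optimization for provably efficient apprenticeship learning. arXiv:2201.00039.

[2] P. Abbeel, A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.

[3] U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.

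[4] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? NeurIPS, 2024.

[5] U. Syed, M. Bowling, R. Schapire. Apprenticeship learning using linear programming. ICML, 2008.

[6] Y. Abbasi-Yadkori, P. Bartlett, A. Malek. Linear programming for large-scale Markov decision problems. ICML, 2014.

[7] J. Ho, S. Ermon. Generative adversarial imitation learning. NeurIPS, 2016.

[8] A. Kamoutsi, G. Banjac, J. Lygeros. Efficient performance bounds for primal-dual reinforcement learning from demonstrations. ICML, 2021.

[9] L. Viano, S. Skoulakis, V. Cevher. Imitation learning in discounted linear MDPs without exploration assumptions. ICML, 2024.

[10] T. Xu et al. Provably and practically efficient adversarial imitation learning with general function approximation. NeurIPS, 2024.

[11] L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.

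[12] G. Swamy et al. Inverse reinforcement learning without reinforcement learning. ICML, 2023.

[13] W. Sun, A. Vemula, B. Boots, J. A. Bagnell. Provably efficient imitation learning from observation alone. ICML, 2019.

[14] A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.

[15] G. Li. The sample complexity of policy learning with μ-resets. arXiv:2608.07772.

[16] A. Huang, J. Chen, N. Jiang. Reinforcement learning in low-rank MDPs with density features. ICML, 2023.

[17] P. Amortila, D. Foster, A. Krishnamurthy. Scalable online exploration via coverability. ICML, 2024.

[18] P. Amortila, D. Foster, N. Jiang, A. Sekhari, T. Xie. Harnessing density ratios for online reinforcement learning. ICLR, 2024.

[19] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

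[20] M. Uehara, J. Huang, N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. ICML, 2020.

[21] L. van der Laan, N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. Preprint, 2026. (Cited from memory, and not used in the proofs.)

[22] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.

[23] S. Azadi et al. Discriminator rejection sampling. ICLR, 2019.

[24] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[25] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.

[26] A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.

[27] L. Orseau, T. Lattimore, S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. ALT, 2017.

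## A Proofs

**Proof of Lemma 1.** Replacing $\alpha$ by 1 can only increase $\Gamma_{g,\alpha}(\mu)$. The resulting residual has total mass zero and norm $V(\mu)$, so its inner product with $g$ is at most $V(\mu)/2$.

For the second claim, put $\tau=\|p-q\|_1/2$. The measure $\mu^{\pi_\mu}-\alpha\mu$ is nonnegative and has mass $\tau$. By (1),
$$\Gamma_{g,\alpha}(\mu)=\langle g,p-q\rangle-\gamma\langle Pg,\mu^{\pi_\mu}-\alpha\mu\rangle\ge\tau-\gamma\tau.\qquad\square$$

**Proof of Lemma 2.** Define
$$h=\big(\sqrt{p(1-D)}-\sqrt{qD}\big)^2,\qquad e=|p(1-D)-qD|.$$
At a point with $p+q>0$, let $A=\sqrt{D^\star D}+\sqrt{(1-D^\star)(1-D)}$. Then $h=(p+q)(1-A^2)$. By Jensen's inequality, the relative entropy of $\mathrm{Bernoulli}(D^\star)$ with respect to $\mathrm{Bernoulli}(D)$ is at least $-\log A^2\ge1-A^2$. Summing with weights $p+q$ gives $\|h\|_1\le\xi$.

Since $\big(\sqrt{p(1-D)}+\sqrt{qD}\big)^2\le p+q$, the Cauchy–Schwarz inequality gives $\|e\|_1\le\sqrt{2\xi}$. The three claims now follow by summing pointwise bounds.

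*First claim.* The quantity $[p-q]_+-g(p-q)$ vanishes unless $p>q$ and $D\le1/2$, or $p<q$ and $D>1/2$. In both cases it equals $|p-q|\le2e$.

*Second claim.* If $D\le1/2$, then $p-\beta p=0$. Otherwise
$$p-\beta p=p-q+\frac{qD-p(1-D)}D\le[p-q]_++2e.$$
Hence $p-(\beta p)\wedge q\le[p-q]_++2e$.

*Third claim.* If $D>1/2$, then $(\sqrt{\beta p}-\sqrt q)^2=h/D\le2h$. Otherwise $\beta=1$, and $\sqrt p-\sqrt q\le\sqrt{2p(1-D)}-\sqrt{2qD}\le\sqrt{2h}$. $\square$

**Proof of Theorem 1.** The first inequality is the Lipschitz property of $F$.

For the second, fix a round and condition on everything before step 3. We drop the index $t$ from $g,\beta,q,\ell$ and write
$$p=p^{\pi_t},\qquad \tau_t=\tfrac12\|p-q\|_1,\qquad \xi_t=\xi(D_t;p,q),\q\quad m=\beta\mu^{\pi_t},\qquad z=\big[\sqrt m-\sqrt{\mu_t}\,\big]_+^2 .$$
The measures $m$ and $\mu_t$ are $\beta p$ and $q$ multiplied by the same policy. Lemma 2 therefore gives
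$$\|z\|_1\le2\xi_t,\qquad \|\mu^{\pi_t}-m\wedge\mu_t\|_1\le\tau_t+2\sqrt{2\xi_t}. \tag{3}$$
The conditional mean of the loss is
$$\bar\ell_j=\gamma\langle ms_j,Pg\rangle+\langle\mu_ts_j,1-g\rangle+\frac{1+\partial_j}{2H}.$$

*Step 1: the comparator.* We claim that
$$\mu_ts_j\le\phi_j,\qquad ms_j\le\phi_j+z/\lambda. \tag{4}$$
The first bound is immediate, and it implies the second wherever $m\le\mu_t$. The second is also trivial where $\phi_j=0$. At any other point, put $y=\mu_t+\lambda\phi_j>0$. Then
$$\lambda(ms_j-\phi_j)=(y-\mu_t)\Big(\frac my-1\Big)=m+\mu_t-y-\frac{m\mu_t}y\le\big(\sqrt m-\sqrt{\mu_t}\big)^2 .$$

Let $c_0=1-(1-\gamma)\langle g,\nu_0\rangle$. By (3), (4) and the first part of Lemma 1,
$$\langle\theta,\bar\ell\rangle\le c_0+\frac{V(\Phi\theta)}2+\frac{2\xi_t}\lambda+\frac{1+\langle\theta,\partial\rangle}{2H}. \tag{5}$$

*Step 2: the iterate.* All entries of $\theta_t$ are positive, so every $\phi_j$ vanishes where $\mu_t$ does. Elsewhere,
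$$\sum_j\theta_{t,j}\,\frac{\phi_j^2}{\mu_t}\le\bar\phi. \tag{6}$$
Put $S=\sum_j\theta_{t,j}s_j\in[0,1]$. Since $\mu_ts_j\ge\phi_j-\lambda\phi_j^2/\mu_t$, inequality (6) gives $\mu_t(1-S)\le\lambda\bar\phi$. Consequently
$$\mu_tS\ge\mu_t-\lambda\bar\phi,\qquad mS\ge m\wedge\mu_t-\lambda\bar\phi .$$
Using (3), then (1), and then Lemma 2, we obtain
$$\begin{aligned}
\gamma\langle mS,Pg\rangle+\langle\mu_tS,1-g\rangle
&\ge\gamma\langle\mu^{\pi_t},Pg\rangle-\gamma\tau_t-2\sqrt{2\xi_t}+1-\langle g,q\rangle-2\lambda\kappa\\
&=c_0+\langle g,p-q\rangle-\gamma\tau_t-2\sqrt{2\xi_t}-2\lambda\kappa\\
&\ge c_0+\tau_t/H-4\sqrt{2\xi_t}-2\lambda\kappa .
\end{aligned}$$
By convexity, $\langle\theta_t-\theta,\partial\rangle\ge F(\mu_t)-F(\Phi\theta)$. Combining these bounds with (5) yields
$$\frac{F(\mu_t)+2\tau_t-F(\Phi\theta)}{2H}\le\langle\theta_t-\theta,\bar\ell\rangle+\frac{V(\Phi\theta)}2+\frac{2\xi_t}\lambda+4\sqrt{2\xi_t}+2\lambda\kappa. \tag{7}$$

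*Step 3: regret.* For nonnegative losses, exponential weights satisfies
$$\sum_t\langle\theta_t-\theta,\ell_t\rangle\le\frac{\log d}\lambda+\frac\lambda2\sum_t\sum_j\theta_{t,j}\ell_{t,j}^2 .$$
This standard bound follows by applying $e^{-y}\le1-y+y^2/2$ to the normalizing constants.

By (4), together with $s_j\le\phi_j/\mu_t$ and $s_j\le1/\lambda$,
$$\mu_ts_j^2\le\phi_j^2/\mu_t,\qquad ms_j^2\le\phi_j^2/\mu_t+z/\lambda^2 .$$
The loss is a sum of three terms, the last of which is at most 1. Using $\beta^2\le\beta$, (3) and (6), the conditional mean of $\sum_j\theta_{t,j}\ell_{t,j}^2$ is at most
$$3\big(2\kappa+2\xi_t/\lambda^2+1\big)\le9\kappa+6\xi_t/\lambda^2 .$$

Average (7) over $t$ and take expectations. By Jensen's inequality, the right side is at most
$$\frac{V(\Phi\theta)}2+\frac{\log d}{\lambda T}+\frac{5\xi}\lambda+\frac{13}2\lambda\kappa+4\sqrt{2\xi}\ \le\ \frac{V(\Phi\theta)}2+17.5\sqrt{\kappa\Xi}.$$
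Multiplying by $2H$ and recalling that $2\tau_t=\|\mu^{\pi_t}-\mu_t\|_1$ finishes the proof. The argument remains valid with $\kappa$ replaced by any upper bound. $\square$

**Proof of Corollary 1.** Generate a labelled example by tossing a fair coin and drawing a state from $p^{\pi_t}$ or $q_t$ accordingly. The expected excess log loss of $D$ on this example is $\xi_{\theta_t}(D)/2$. On every sequence of examples, the Bayesian mixture over $\mathcal D$ with uniform prior has cumulative log loss within $\log|\mathcal D|$ of the best member.

For (a), run the mixture on $n$ new examples in each round and return one of its $n$ predictors at random. This gives $\xi\le\xi_0+2\log|\mathcal D|/n$.

For (b), run a single mixture across all rounds, with one example per round and $\theta_t$ as side information. This gives $\xi\le\xi_0+2\log|\mathcal D|/T$.

For (c), equation (1) shows that $p^{\pi_t}$ is a mixture of the $r$ known distributions. Soft-Bayes [27] uses $O(r)$ operations per sample and has log-loss regret $O(\sqrt{nr\log r}+\log r)$ against every such mixture. Hence a randomly chosen one of its $n$ predictions $\hat p$ has $\mathbf E\,\mathrm{KL}(p^{\pi_t}\|\hat p)=O(\sqrt{r\log r/n})$. Take $D_t=\hat p/(\hat p+q_t)$. The chain rule for relative entropy, applied to a labelled example, gives $\xi_{\theta_t}(D_t)\le\mathrm{KL}(p^{\pi_t}\|\hat p)$.

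In each case, substitute the bound into Theorem 1. $\square$

**Proof of Corollary 2.** Assumption 1 holds, with $p^{\pi_E}(x)$ as the unknown common factor. At a state with $p^{\pi_E}(x)=0$, the algorithm uses the ratios of the $\pi^j$ in place of the conventions for $0/0$. This does not affect the proof of Theorem 1. There $\mu_t=\phi_j=0$ and $z=m$, so (4) and the second-moment bound follow from $s_j\le1/\lambda$, and the bounds of Step 2 are trivial.

We have $\kappa\le|\mathcal A|$. By (1),
$$V(\phi_j)=\gamma\|P^T(\phi_j-\mu^{\pi_E})\|_1\le\mathbf E_{x\sim p^{\pi_E}}\|\pi^j(\cdot|x)-\pi_E(\cdot|x)\|_1 .$$
Finally, $\|\mu^{\hat\pi}-\Phi\hat\theta\|_1=\|p^{\hat\pi}-p^{\pi_E}\|_1$. Apply Theorem 1 at the best vertex of $\Delta_d$. $\square$

**Proof of Theorem 2.** Let $T$ be the smallest positive integer with $C\big(10H+6+6\log(T+1)\big)\le\varepsilon T/2$, so that $T=\tilde O(CH/\varepsilon)$. Set
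$$\begin{gathered}
\lambda=\frac1{72H},\qquad \sigma=\frac\varepsilon{256H},\qquad L=\log\frac{2T|\mathcal D|^{2T}(2|\Pi|+n_c+2)}\delta,\\
n=\Big\lceil\frac L{\lambda\sigma}\Big\rceil,\qquad n_0=\Big\lceil\frac L{(H\sigma)^2}\Big\rceil .
\end{gathered}\tag{8}$$
The number of episodes is $Tn+n_0$, which has the stated order.

Let $M_t=\sum_{i<t}\mu^{\pi_i}$. Let $E_t[y]$ be the integral of $y$ against $M_t(x,a)P(x'|x,a)$. Define $R$ as $\hat R$, with $\nu_0$ and $E_t$ in place of $\hat\nu_0$ and $\hat E_t$.

*Step 1: concentration.* The classes $\mathcal U_t$ do not depend on the data, and $|\mathcal U_t|\le|\mathcal D|^T$. Fix $t$, $u\in\mathcal U_t$ and a function $y$ with $|y|\le u$.

Since $e^s\le1+s+s^2$ for $|s|\le1$, each episode satisfies
$$\log\mathbf E\,e^{\pm\lambda y}\le\pm\lambda\mathbf E\,y+\lambda^2\mathbf E\,u^2$$
conditionally on the past. Apply Markov's inequality to the resulting supermartingales. With probability at least $1-2e^{-L}$,
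$$|\hat E_t[y]-E_t[y]|\le\lambda E_t[u^2]+\sigma .$$

We use this for $y=u$, $u^2$, $u\psi_i$ and $u(\gamma g_\pi-g)$, where $g=\mathbf 1\{u'>u\}$. By Hoeffding's inequality, each initial-state term in $\hat R$ has error at most $\sigma$, with the same probability. By a union bound, all these estimates hold for all $t\le T$ with probability at least $1-\delta$. We work on this event.

The case $y=u^2$ gives $E_t[u^2]\le2\hat E_t[u^2]+2\sigma$ and $\hat E_t[u^2]\le\frac32E_t[u^2]+\sigma$. It follows that $\hat E_t[u]$, $\hat E_t[u\psi_i]$ and $\hat R(\pi,u,g)$ are each within $b(u)$ of their population values, and that
$$b(u)\le3\lambda E_t[u^2]+4\sigma. \tag{9}$$

*Step 2: optimism.* Fix $t$ and write $M=M_t$. For $\pi\in\Pi$, let $u^\pi\in\mathcal U_t$ be formed from the optimal discriminators between $\pi$ and $\pi_0,\dots,\pi_{t-1}$.

Where $\mu^\pi>0$, we have $u^\pi=1\wedge(\mu^\pi/M)$. Where $\mu^\pi=0<M$, one of the discriminators vanishes, so $u^\pi=0$. Thus
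$$u^\pi M=\mu^\pi\wedge M\ \text{ everywhere},\qquad u^\pi M=\mu^\pi\ \text{ on }\{u^\pi<1\}.$$
Every test $g=\mathbf 1\{u'>u^\pi\}$ is supported on $\{u^\pi<1\}$. Also, (1) implies that for every $g$,
$$\langle\mu^\pi,g\rangle=(1-\gamma)\langle\nu_0,g_\pi\rangle+\gamma\langle\mu^\pi,Pg_\pi\rangle. \tag{10}$$
For these tests we therefore get
$$R(\pi,u^\pi,g)=\gamma\langle u^\pi M-\mu^\pi,Pg_\pi\rangle\le0 .$$
Since also $E_t[u^\pi]\le1$, the pair $(\pi,u^\pi)$ is admissible.

Finally, $\|\mu^\pi-u^\pi M\|_1=1-E_t[u^\pi]$, so the Lipschitz property gives $J(u^\pi)\le F(\mu^\pi)$. Hence
$$J(u_t)\le\min_{\pi\in\Pi}F(\mu^\pi). \tag{11}$$

*Step 3: an admissible pair is accurate unless its policy explores.* Write $\pi=\pi_t$, $u=u_t$, $\mu=\mu^\pi$, $m=uM$ and $b=b(u)$. Define
$$\Delta=\|\mu-m\|_1,\qquad \omega_t=\|[\mu-M]_+\|_1,\qquad v_t=E_t[(u^\pi)^2].$$
Take $g=\mathbf 1\{u^\pi>u\}$. Then
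$$\langle g,\mu-m\rangle\ge\|[u^\pi M-m]_+\|_1\ge\|[\mu-m]_+\|_1-\omega_t .$$
On the other hand, (10) and admissibility give
$$\langle g,\mu-m\rangle=R(\pi,u,g)+\gamma\langle\mu-m,Pg_\pi\rangle\le2b+\gamma\|[\mu-m]_+\|_1 .$$
Therefore $\|[\mu-m]_+\|_1\le H(\omega_t+2b)$. Admissibility also gives $\|m\|_1\le1+2b$, and so
$$\Delta=2\|[\mu-m]_+\|_1+\|m\|_1-1\le2H\omega_t+6Hb .$$

Because $m\le M$, we have $|m-\mu\wedge M|\le|m-\mu|$. Thus $E_t[u^2]\le2v_t+2\Delta$, and (9) gives
$$b\le\frac{v_t+\Delta}{12H}+4\sigma .$$
Substituting this into the bound on $\Delta$ and rearranging, we get $\Delta\le4H\omega_t+v_t+48H\sigma$.

Next, $F(\mu)\le f(\hat E_t[u\psi])+b+\Delta$ and $1-\hat E_t[u]\le\Delta+b$. Hence $F(\mu)\le J(u)+2\Delta+4b$. Together with (11), this yields
$$F(\mu^{\pi_t})-\min_{\pi\in\Pi}F(\mu^\pi)\le10H\omega_t+3v_t+128H\sigma. \tag{12}$$

*Step 4: summation.* This is a coverability potential argument in the style of [19]. Let $\bar\mu=\max_{\pi\in\Pi}\mu^\pi$. Pointwise,
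$$\sum_t[\mu^{\pi_t}-M_t]_+\le\sum_t\Big[\mu^{\pi_t}-\max_{i<t}\mu^{\pi_i}\Big]_+\le\bar\mu ,$$
so $\sum_t\omega_t\le C$. Also, pointwise and with $0/0=0$,
$$M_t(u^{\pi_t})^2\le\frac{2(\mu^{\pi_t})^2}{M_{t+1}}\le2\int_{M_t}^{M_{t+1}}\Big(1\wedge\frac{\bar\mu}s\Big)\,ds .$$
Since $M_{T+1}\le(T+1)\bar\mu$, summing gives $\sum_tv_t\le2C\big(1+\log(T+1)\big)$. By the choices of $T$ and $\sigma$, the average of (12) over $t$ is at most $\varepsilon$. $\square$

**Proof of Theorem 3.** Let $\gamma=1-1/(2k)$ and $K=16k\,4^k$. The actions are 0 and 1. Layers $h=0,\dots,k-1$ have $2K$ states each. Layer $k$ consists of two absorbing states, *good* and *bad*. The initial state is uniform on layer 0.

An instance is specified by a string $w\in\{0,1\}^k$ and, for each $h<k$, a subset $G_h$ of layer $h$ of size $K$. Put $G_k=\{\textit{good}\}$. From a state of $G_h$, action $w_h$ leads to a uniform state of $G_{h+1}$. Every other state-action pair of layer $h$ leads to a uniform state of layer $h+1$ outside $G_{h+1}$.

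Let $F(\mu)$ be minus the mass of *good*. Let $\Pi$ consist of the $2^k$ fixed action sequences, followed by action 0 in layer $k$. The features are the uniform distributions on layer $h$ paired with action $a$, for $h<k$ and $a\in\{0,1\}$, together with the uniform distribution on layer $k$ paired with action 0.

The policy $\pi_E=w$ is optimal. Its state distribution is uniform within every layer, so $p^{\pi_E}$ is the same in all instances and $\mu^{\pi_E}\in\Phi\Delta_d$. Moreover, $F(\mu^{\pi_E})=-\gamma^k/2\le-1/4$. Every policy satisfies $p^\pi\le2p^{\pi_E}$, and there are two actions, so the coverability is at most 4.

Now draw the instance uniformly at random. Give the learner $N<2^{k-4}$ episodes, each run until absorption, and count a run of $\hat\pi$ as episode $N+1$.

Condition on $w$, on the history, and on whether each visited state and the next state lie in the corresponding sets $G_h$. In a layer $h<k$, the next state repeats an earlier one with probability at most $N/K$. Otherwise, by symmetry, it is uniform over the unvisited states of its layer. We can therefore couple the interaction with an ideal one in which these states are always drawn uniformly without replacement, independently of $w$ and of the memberships. The coupling fails with probability at most $kN(N+1)/K\le1/16$.

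In the ideal interaction, fix the drawn states and the learner's randomness. As long as all episodes end in *bad*, the learner plays a fixed list of $N+1$ action strings. It can reach *good* only if $w$ is on this list, which has probability at most $(N+1)2^{-k}\le1/16$.

Hence $\hat\pi$ reaches *good* with probability at most $1/8$ on average over instances. Some instance therefore has $\mathbf E F(\mu^{\hat\pi})\ge-1/8\ge F(\mu^{\pi_E})+1/8$. $\square$
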